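\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\qe}{q_{EA}}

\begin{document}

\title{A short derivation of the staggered auto-correlation\\ in the ultrametric aging regime of the SK model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assuming the ultrametric aging solution of Cugliandolo and Kurchan, Baldassarri, Cugliandolo, Kurchan and Parisi calculated the long-time staggered auto-correlation and response of the Sherrington-Kirkpatrick model. We give a short proof of their result under the same assumptions. Gaussian integration by parts replaces the superspace formalism. The long-time limit is then taken by reading the response as the kernel of a walk backward in time, so that ultrametricity leaves only the minimum of independent overlaps. The answer is a single integral, valid both at equal and at widely separated times. It determines the dynamical order parameter, and it equals the equilibrium replica expression whenever the dynamical and static order parameters agree.
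\end{abstract}

\section{Introduction}

The equilibrium states of a mean-field spin glass are described by the overlap distribution $P(q)$, or by its integral $X(q)$ \cite{Pa}. M\'ezard and Parisi \cite{MP} showed with replicas that this function also governs the staggered auto-correlation \cite{DS}, that is, the weight that the spins give to each eigenvector of the coupling matrix.

After a quench one lets $N\to\infty$ first and the times grow afterwards. The system then ages, and the role of $X$ is taken by the fluctuation-dissipation ratio $X_d$. For the Sherrington-Kirkpatrick (SK) model, Cugliandolo and Kurchan \cite{CK} found an asymptotic solution which is ultrametric in time and has $X_d=X$. Baldassarri, Cugliandolo, Kurchan and Parisi \cite{BCKP} deduced from it that the staggered auto-correlation tends to its equilibrium form (see also the review \cite{CK08}). Our purpose is to prove their result in a simpler way.

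We consider the soft-spin Langevin dynamics
\begin{equation}
d\sigma=\big[\beta J\sigma-V'(\sigma)\big]dt+\sqrt2\,dB,\qquad V(x)=\beta a\,(x^2-1)^2 .
\label{lang}
\end{equation}
Here $B$ is a standard Brownian motion in $\mathbb R^N$, and $J$ is a symmetric Gaussian matrix with centred independent entries of variance $(1+\delta_{ij})/N$. We start from a fixed point of $\{\pm1\}^N$, which by gauge symmetry is the same as starting from a random one. As in \cite{BCKP}, we take for granted that the averaged auto-correlation and response have limits $C(t,s)$ and $G(t,s)$ as $N\to\infty$; see \cite{SZ,BG} for this mean-field limit. We write $q_d$ for the long-time value of $C(t,t)$, which is $1$ for hard spins, and set
\begin{equation}
\chi(q)=\int_q^{q_d}X_d(q')\,dq' .
\end{equation}

We prove the following.

\medskip
{\it i.} At all finite times the staggered auto-correlation $g(\lambda;t,s)$ and the staggered response $\hat g(\lambda;t,s)$ are explicit functions of $C$ and $G$, given by Eq.~(\ref{finite}).

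\medskip
{\it ii.} Assume the ultrametric aging solution, in the form (a)--(d) of Section \ref{s3}. Let $t\ge s\to\infty$, either with $C(t,s)\to c\in[0,\qe)$, or with $t=s$, in which case we put $c=q_d$. Then $g(\lambda;t,s)$ tends, as a distribution in $\lambda$, to
\begin{equation}
g(\lambda,c)=\int_0^c\frac{1-\beta^2\chi(q)^2}{\big[1-\lambda\beta\chi(q)+\beta^2\chi(q)^2\big]^2}\,dq .
\label{main}
\end{equation}
The limits of the integrated response, and those at fixed $t-s$, are also explicit (Section \ref{s4}).

\medskip
{\it iii.} If moreover $X_d=X$, then (\ref{main}) equals the replica expression for equilibrium configurations at overlap $c$.

\medskip
{\it iv.} At given $\beta$, the equal-time limit $g(\lambda)=g(\lambda,q_d)$ determines $X_d$.

\medskip
The aging solution, the equality $X_d=X$ and the replica description of equilibrium are inputs in \cite{BCKP}, and they remain inputs here. No result of \cite{BCKP} is used.

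In \cite{BCKP}, statement {\it i} is obtained by transposing the replica calculation of \cite{MP} to superspace. The powers of the superspace order parameter are then found by induction, using the inverse of the triangle relation, and the fast and slow parts are recombined by a binomial expansion. Later work has related the slow dynamics to the algebra of replica matrices one product at a time \cite{FP,LSD}. We need no such product rule, because all the powers can be evaluated at once.

Several ingredients are borrowed. The expansion in Chebyshev polynomials comes from \cite{MP,BCKP}. Integration by parts combined with the Poincar\'e inequality is a standard method for random matrices \cite{PS}. The representation of the response as an overlap with the noise is used in \cite{BDG}. The kernels in Eq.~(\ref{finite}) also occur in the mean-field equations for orthogonally invariant couplings \cite{FMWW}, where their equilibrium fluctuation-dissipation relation (our Appendix A) is checked by Fourier transform.

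Section \ref{s2} proves {\it i}. Section \ref{s3} takes the long-time limit, and Section \ref{s4} deduces {\it ii}--{\it iv}. Section \ref{s5} contains some comments. The Appendices contain a telescoping sum and the routine moment bounds.

\section{Staggered distributions at finite times}
\label{s2}

Write $(x,y)=N^{-1}\sum_ix_iy_i$ and $\tr=N^{-1}\mathrm{Tr}$, and let $\E$ be the mean over the noise and the couplings. Let $R(t,u)=\partial\sigma(t)/\partial\sigma(u)$ be the response matrix of the flow (\ref{lang}), with $R=0$ for $u>t$. A change of the couplings and of the noise produces the change
\begin{equation}
\delta\sigma(t)=\int_0^tR(t,u)\big[\beta\,\delta J\,\sigma(u)+\sqrt2\,\delta\dot B(u)\big]du .
\label{var}
\end{equation}

The Chebyshev polynomials $S_k$ are defined by
\begin{equation}
\sum_{k\ge0}z^kS_k(\lambda)=\frac1{1-\lambda z+z^2}.
\label{gen}
\end{equation}
They are orthonormal for the semicircle density $\rho(\lambda)=\sqrt{4-\lambda^2}/2\pi$. They satisfy $S_{k+1}=\lambda S_k-S_{k-1}$, with $S_{-1}=0$, and $|S_k|\le k+1$ on $[-2,2]$. Varying (\ref{gen}) at $\lambda=J$ gives
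\begin{equation}
\delta S_k(J)=\sum_{m+n=k-1}S_m(J)\,\delta J\,S_n(J).
\label{dS}
\end{equation}

The staggered functions are specified by their moments:
\begin{align}
C_k(t,s)&=\int S_k\,g(\lambda;t,s)\,\rho\,d\lambda=\lim_{N\to\infty}C^N_k,&C_k^N&=\E\big(\sigma(t),S_k(J)\sigma(s)\big),\\
G_k(t,s)&=\int S_k\,\hat g(\lambda;t,s)\,\rho\,d\lambda=\lim_{N\to\infty}G^N_k,&G_k^N&=\E\tr\big[S_k(J)R(t,s)\big].
\end{align}
In particular $C_0=C$ and $G_0=G$. We shall show that all these limits exist and that
\begin{equation}
\boxed{\;G_k=\beta^kG^{k+1},\qquad C_k=\beta^k\sum_{m+n=k}G^m\,C\,(G^T)^n\;}
\label{finite}
\end{equation}
where products are products of kernels in time and $G^T(t,s)=G(s,t)$.

\subsection{One integration by parts}

Let $v$ be either $\sigma(s)$ or $B(s)$, and put $x=\sigma(t)$ and $y=S_k(J)v$. Gaussian integration by parts gives
\[
\E(x,Jy)=\frac1{N^2}\sum_{ij}\E\,\partial_{ij}(x_iy_j),
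\]
where $\partial_{ij}$ is the derivative in the direction $\delta J=e_ie_j^T+e_je_i^T$. By (\ref{var}) and (\ref{dS}), the variations of $x$ and $y$ are sums or integrals of terms $A\,\delta J\,w$, with $A$ a matrix and $w$ a vector. Such a term in $\delta y$ contributes
\[
\frac1{N^2}\sum_{ij}x_i\,(A_{jj}w_i+A_{ji}w_j)=\tr A\;(x,w)+\frac1N(Ax,w),
\]
and a term in $\delta x$ contributes the same with $y$ in place of $x$.

On bounded time intervals the last term is $O(1/N)$, and the overlaps $(x,w)$ and $(y,w)$ have variance $O(1/N)$ (Appendix B). The means therefore factorize. There are three contributions.
\begin{itemize}
\item The variation of $\sigma(t)$ gives $\beta\int_0^tG_0^N(t,u)\,\E(\sigma(u),S_kv)\,du$.
\item The variation of $S_k$ gives $\E(\sigma(t),S_{k-1}v)$, since $\E\tr S_m(J)\to\delta_{m0}$ by the semicircle law.
\item The variation of $v$ gives $\beta\int_0^sC_0^N(t,u)\,G^N_k(s,u)\,du$ if $v=\sigma(s)$, and nothing if $v=B(s)$.
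\end{itemize}
The second contribution is exactly the term subtracted in $S_{k+1}=JS_k-S_{k-1}$. Hence, up to $o(1)$, $\E(\sigma(t),S_{k+1}v)$ is the sum of the first and the third.

\subsection{The two recursions}

For $v=\sigma(s)$ we have just found
\begin{equation}
C^N_{k+1}=\beta\,G_0^NC_k^N+\beta\,C_0^N(G_k^N)^T+o(1).
\label{recC}
\end{equation}
For $v=B(s)$, integration by parts in the noise and (\ref{var}) give
$\E(\sigma(t),S_kB(s))=\sqrt2\int_0^sG_k^N(t,u)\,du$, and so
\begin{equation}
\int_0^sG^N_{k+1}(t,u)\,du=\beta\int_0^s(G^N_0G^N_k)(t,u)\,du+o(1).
\label{recG}
\end{equation}
On bounded time intervals all these kernels are bounded uniformly in $N$, and $G_k^N(t,\cdot)$ is uniformly Lipschitz on $[0,t]$ (Appendix B). Convergence of its primitive thus implies pointwise convergence. By induction, (\ref{recG}) gives $G_{k+1}=\beta GG_k$, and (\ref{recC}) then gives $C_{k+1}=\beta GC_k+\beta CG_k^T$. This proves (\ref{finite}).

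By causality $|G^{k+1}|\le K^{k+1}t^k/k!$, where $K$ bounds $|G|$ up to time $t$. The series $g=\sum_kC_kS_k$ and $\hat g=\sum_kG_kS_k$ therefore converge uniformly on $[-2,2]$. They are the two components of the relation
$\mathbf g=\mathbf Q(1-\beta\lambda\mathbf Q+\beta^2\mathbf Q^2)^{-1}$ of \cite{BCKP}.

Finally, since $\|J\|\to2$, the Cauchy-Schwarz inequality gives, for every polynomial $p$,
\begin{equation}
\Big|\int p(\lambda)\,g(\lambda;t,s)\,\rho\,d\lambda\Big|\le\max_{[-2,2]}|p|\;\sqrt{C(t,t)\,C(s,s)} .
\label{cs}
\end{equation}

\section{Powers of the response at long times}
\label{s3}

\subsection{The SK aging solution}

The low-temperature solution of \cite{CK} involves a plateau value $0<\qe<q_d$ and two functions. The first is $X_d$, the distribution function of a probability $P_d$ on $[0,\qe]$, with $X_d(q)>0$ for $q>0$. Thus $\chi$ is strictly decreasing on $[0,q_d]$, and $\chi(q)=q_d-q$ above $\qe$. The second is the fast relaxation $C_F(\tau)$, which is differentiable and decreases strictly from $q_d-\qe$ to $0$. We put $G_F=-C_F'$ and $\cl=\min(C,\qe)$. The assumptions are:
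\begin{enumerate}
\item[(a)] {\it Weak ergodicity breaking.} $C(t,s)\to0$ when $t\to\infty$ with $s$ bounded.
\item[(b)] {\it Fluctuation-dissipation relation.} $G\ge0$, and as $t\to\infty$,
\[
\int_s^tG(t,u)\,du=\chi\big(C(t,s)\big)+o(1)\qquad\text{uniformly in }s\in[0,t].
\]
\item[(c)] {\it Separation of scales.} $C(t,s)=\cl(t,s)+C_F(t-s)+o(1)$ for $t\ge s\to\infty$.
\item[(d)] {\it Ultrametricity.} $\cl(t,s)=\min\{\cl(t,u),\cl(u,s)\}+o(1)$ for $t\ge u\ge s\to\infty$.
\end{enumerate}
Assumption (b) is the integrated form of $G=X_d[C]\,\partial_sC$, with $\partial_sC\ge0$ and weak long-term memory.\footnote{It is enough that the negative part of $G(t,\cdot)$ have vanishing mass. One then defines the steps below with $|G|$. The sign that has been dropped is negative only on a set of steps of vanishing volume.}

Let $s\to\infty$ with $t-s\to\tau\in[0,\infty]$ and $\cl(t,s)\to c\in[0,\qe]$. By (c), $\tau=\infty$ whenever $c<\qe$. We shall show that
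\begin{align}
\beta^{-k}C_k(t,s)&\longrightarrow(k+1)\int_0^c\chi(q)^k\,dq+\Phi_k(\tau),\label{limC}\\
\beta^{-k}\int_s^tG_k(t,u)\,du&\longrightarrow\chi(c)^{k+1}-\Phi_k(\tau),\label{limG}
\end{align}
where $\Phi_k(\tau)=\int_\tau^\infty G_F^{*(k+1)}$ is the tail of a convolution power of $G_F$. Note that
\begin{equation}
\Phi_k(\infty)=0,\qquad\Phi_k(0)=\chi(\qe)^{k+1}=(k+1)\int_{\qe}^{q_d}\chi(q)^k\,dq .
\label{phi0}
\end{equation}

\subsection{Walking backward in time}

We use the integrated response as the integration variable. A {\it step of size $y$} from $t$ leads to the largest time $t'$ such that $\int_{t'}^tG(t,u)\,du=y$. It is defined for $0<y<M(t)\equiv\int_0^tG(t,u)\,du$. Since $G(t,t')\,dt'=dy$, we have exactly
\begin{equation}
\big[G^mC(G^T)^n\big](t,s)=\int dy_1\cdots dy_k\;C(t_m,s_n),\qquad k=m+n .
\label{walk}
\end{equation}
Here $t=t_0,t_1,\dots,t_m$ is the walk with steps $y_1,\dots,y_m$, and $s=s_0,s_1,\dots,s_n$ is the walk with steps $y_{m+1},\dots,y_k$. The integrand is zero if some step is undefined. The functions $C$ and $M$ are bounded, so it suffices to find the limit of the integrand for almost every fixed $(y_1,\dots,y_k)$.

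Consider one step, with $t\to\infty$. By (a) and (b), $M(t)\to\chi(0)$, so only sizes $y<\chi(0)$ survive. Write $y=\chi(q)$, with $0<q<q_d$. Then
\[
C(t,t')\to q\quad\text{by (b)},\qquad t'\to\infty\quad\text{by (a)}.
\]
If $q>\qe$, then by (c) the duration $t-t'$ tends to the solution $\theta$ of $C_F(\theta)=q-\qe$, and $dy=G_F(\theta)\,d\theta$.

All the times in both walks therefore diverge, and the $i$-th step has a limiting overlap $q_i$. These overlaps are {\it independent} integration variables, and the set $\{q_i>q\}$ has measure $\chi(q)$.

\subsection{The auto-correlation}

By (d), the two smallest values of $\cl$ among three large times agree up to $o(1)$. Hence each side of a triangle, and by iteration each side of a closed polygon, is asymptotically at least the minimum of the other sides.

Apply this to the polygon $t_m,\dots,t_0,s_0,\dots,s_n$, closed by the side $\cl(t_m,s_n)$. The other sides converge to $c$ and to the numbers $\min(q_i,\qe)$. The smallest of these limits is $\mu=\min(c,q_1,\dots,q_k)$, so every limit point of the closing side is at least $\mu$. It is also at most $\mu$. This is trivial if $\mu=\qe$. If $\mu<\qe$, then almost everywhere only one of the other sides tends to $\mu$, and we apply the polygon inequality to that side. Thus $\cl(t_m,s_n)\to\mu$, and
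\begin{equation}
\int d^ky\;\cl(t_m,s_n)\longrightarrow\int d^ky\,\min(c,q_1,\dots,q_k)=\int_0^c\chi(q)^k\,dq .
\label{min}
\end{equation}
The $k+1$ values of $m$ give the first term of (\ref{limC}).

It remains to add $C-\cl$. If $\mu<\qe$, this is eventually zero at $(t_m,s_n)$. Otherwise $c=\qe$ and, almost everywhere, every step has a finite limiting duration $\theta_i$. By (c) the total contribution is then
\begin{equation}
\sum_{m=0}^k\int\prod_{i=1}^kG_F(\theta_i)\,d\theta_i\;\;C_F\Big(\Big|\tau-\sum_{i\le m}\theta_i+\sum_{i>m}\theta_i\Big|\Big).
\label{fast}
\end{equation}
This sum telescopes to $\Phi_k(\tau)$ (Appendix A), which proves (\ref{limC}).

\subsection{The response}

The integral $\int_s^tG^{k+1}(t,u)\,du$ is the volume of the set of $(y_1,\dots,y_{k+1})$ for which the walk from $t$ has $t_{k+1}>s$. By (d), $\cl(t,t_{k+1})\to\nu=\min(\qe,q_1,\dots,q_{k+1})$. Again by (d), $\cl(t,\cdot)$ is increasing up to $o(1)$. So eventually $t_{k+1}>s$ if $\nu>c$, and $t_{k+1}<s$ if $\nu<c$.

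For $c<\qe$ the set $\{\nu=c\}$ is negligible, and the limiting volume is $\chi(c)^{k+1}$. For $c=\qe$ only walks with all $q_i>\qe$ remain, and the condition becomes $\sum_i\theta_i<\tau$. This set has volume $\chi(\qe)^{k+1}-\Phi_k(\tau)$. In both cases we obtain (\ref{limG}).

\section{Formulas for the staggered auto-correlation}
\label{s4}

By (\ref{limC}) and (\ref{phi0}), widely separated times ($c<\qe$) and equal times ($c=q_d$) are covered by one formula:
\begin{equation}
C_k\longrightarrow(k+1)\int_0^c\big[\beta\chi(q)\big]^k\,dq .
\label{mom}
\end{equation}
At $c=q_d$, the bound (\ref{cs}) gives $\int_0^{q_d}(\beta\chi)^kdq\le q_d$ for all $k$. Therefore $\beta\chi(0)\le1$, and $\beta\chi(q)<1$ for $q>0$.

Now set
\[
\phi_\lambda(z)=\frac z{1-\lambda z+z^2}=\sum_{k\ge0}z^{k+1}S_k(\lambda),\qquad
\phi'_\lambda(z)=\frac{1-z^2}{(1-\lambda z+z^2)^2}.
\]
For $0\le z<1$ the function $\phi'_\lambda(z)\rho(\lambda)$ is a probability density, with Chebyshev moments $(k+1)z^k$. By Fubini's theorem, (\ref{mom}) lists the moments of
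\[
g(\lambda,c)=\int_0^c\phi'_\lambda\big(\beta\chi(q)\big)\,dq,
\]
which is (\ref{main}). Thus $\rho\,g$ converges against polynomials, and by (\ref{cs}) against all continuous functions.

In the same way, for $c<\qe$, Eq.~(\ref{limG}) gives, in the sense of moments,
\begin{equation}
\int_s^t\hat g(\lambda;t,u)\,du\longrightarrow\beta^{-1}\phi_\lambda\big(\beta\chi(c)\big).
\label{resp}
\end{equation}
The derivative of the right side in $c$ is $-X_d(c)\,\partial_cg(\lambda,c)$, so all the modes have the same fluctuation-dissipation ratio. At fixed $t-s=\tau$, one puts $c=\qe$ and adds the series $\sum_k\beta^k\Phi_k(\tau)S_k(\lambda)$ to (\ref{main}), and subtracts it from (\ref{resp}). The series converges because $\beta\chi(\qe)<1$. This proves {\it ii}.

\medskip
To recover the form given in \cite{BCKP}, we use as they do the low-temperature relation $\beta\chi(0)=1$. Define
\[
w(q)=(2-\lambda)\big[\phi_\lambda(1)-\phi_\lambda(\beta\chi(q))\big]
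=\frac{(1-\beta\chi(q))^2}{1-\lambda\beta\chi(q)+\beta^2\chi(q)^2}.
\]
Then $w(0)=0$ and $w'=\beta(2-\lambda)X_d\,\phi'_\lambda(\beta\chi)$. Let $q(x)=\inf\{q:X_d(q)\ge x\}$. Inserting $1/X_d(q)=1/X_d(c)+\int_{X_d(q)}^{X_d(c)}dx/x^2$ in $\int_0^c w'\,dq/X_d$ gives, for $c>0$,
\begin{equation}
g(\lambda,c)=\frac1{\beta(2-\lambda)}\left[\frac{w(c)}{X_d(c)}+\int_0^{X_d(c)}\frac{dx}{x^2}\,w\big(q(x)\big)\right].
\label{old}
\end{equation}
At $c=q_d$ the first term in the bracket is $1$. This is the equal-time formula of \cite{BCKP}, in whose notation $\beta\chi=1+\beta\Delta$. For $c<\qe$, Eq.~(\ref{old}) is the sum of their expressions for the powers $C^{(k)}[C]$.\footnote{The summed two-time formula in the arXiv version of \cite{BCKP} has a misprinted boundary term. In the bracket for $g(\lambda)-g(\lambda,c)$ it has $w(\qe)$, where (\ref{old}) gives $(1/X_M-1)\,w(\qe)-w(c)/X_d(c)$, with $X_M=X_d(\qe^-)$. The printed term violates $\int g(\lambda,c)\rho\,d\lambda=c$ as $c\to\qe$.}

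\medskip
We turn to equilibrium. In the replica theory, the $k$-th Chebyshev moment for two replicas is the corresponding entry of $\beta^kQ^{k+1}$, where $Q$ is the Parisi matrix. This is the result of \cite{MP} on the diagonal, and it is the static expression used in \cite{BCKP} off the diagonal. We evaluate it by the usual diagonalization \cite{MP91}.

Let $Q$ have entries $q_1<\dots<q_L=q_d$, in nested blocks of sizes $x_1,\dots,x_L=1$. Put $q_0=0$ and $X=x_r$ on $(q_{r-1},q_r)$, and define $\chi$ from this $X$. Let $U_r$ have entries $1$ where $Q\ge q_r$ and $0$ elsewhere. The matrices $\Pi_r=U_r/x_r$ are increasing orthogonal projectors, and $Q=\sum_r[\chi(q_{r-1})-\chi(q_r)]\,\Pi_r$. So $Q$ equals $\chi(q_{r-1})$ on the range of $\Pi_r-\Pi_{r-1}$ (with $\Pi_0=0$), and
\[
Q^{k+1}=\sum_r\big[\chi(q_{r-1})^{k+1}-\chi(q_r)^{k+1}\big]\Pi_r=(k+1)\sum_rU_r\int_{q_{r-1}}^{q_r}\chi^k\,dq .
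\]
At a position where $Q$ equals $c$, the entry is $(k+1)\int_0^c\chi^kdq$. This is polynomial in the $x_r$ and continuous in $X$, so it carries over to $0\le x_r\le1$ and to continuous symmetry breaking. If $X_d=X$, the static moments are thus exactly (\ref{mom}). This proves {\it iii}.

\medskip
Finally, by (\ref{mom}), $g(\lambda)$ determines $\int_0^{q_d}\chi^kdq$ for every $k$. These are the moments of a compactly supported measure, the image of $dq$ under $\chi$, and so they determine that measure. Its mass above $y$ is $\chi^{-1}(y)$. We recover $\chi$, and with it $X_d=-\chi'$. This proves {\it iv}.

\section{Discussion}
\label{s5}

The limit (\ref{main}) depends on the two times only through their overlap. This is the self-similarity of the landscape described in \cite{BCKP}, and Eq.~(\ref{min}) shows where it comes from. The $k$-th moment looks $k$ steps into the past, and of all those steps ultrametricity retains only the one with the smallest overlap. The rate at which the system ages never enters.

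Equation (\ref{main}) also gives a direct reading of the order parameter. Each slice $dq$ of the correlation is spread over the spectrum with the probability density $\phi'_\lambda(\beta\chi(q))\rho(\lambda)$. The fastest slices, with $\chi$ near $0$, follow the semicircle. Slower ones move toward the edge $\lambda=2$, where they concentrate as $\beta\chi\to1$.

The spin potential enters Section \ref{s2} only through the bounds of Appendix B, and the long-time formulas depend on $a$ only through $X_d$ and $q_d$. We have treated the ultrametric triangle relation, which is the one that the result for the SK model requires. We have not addressed whether (a)--(d) follow from the Langevin equation.

\section*{Appendix A}

We show that (\ref{fast}) equals $\Phi_k(\tau)$. Both vanish for $\tau=\infty$, so let $\tau$ be finite. In the $m$-th term write
\[
C_F(|W|)=\int_0^\infty G_F(\theta)\,\mathbf 1\{\theta>|W|\}\,d\theta ,
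\]
and renumber the $k+1$ integration variables so that the new one is $\theta_{m+1}$. Put
\[
D_m=\tau-\sum_{i\le m}\theta_i+\sum_{i>m}\theta_i,\qquad 0\le m\le k+1 .
\]
Then $D_m=W+\theta_{m+1}$ and $D_{m+1}=W-\theta_{m+1}$, so the indicator is that of $D_m>0>D_{m+1}$. The sequence $D_m$ decreases from $D_0>0$, and almost everywhere none of its terms is zero. It therefore changes sign once if $D_{k+1}<0$, and never otherwise. The indicators add up to $\mathbf 1\{\theta_1+\dots+\theta_{k+1}>\tau\}$, whose integral is $\Phi_k(\tau)$.

\section*{Appendix B}

We prove the bounds used in Section \ref{s2}. Times are restricted to a bounded interval, and $O(1)$ denotes a quantity whose moments of every order are bounded uniformly in $N$ and in the times. We use three standard facts about $J$ \cite{AGZ}: the semicircle law holds for averaged moments, $\|J\|\to2$ in probability, and $\E e^{b\|J\|}$ is bounded in $N$ for every $b$.

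\medskip
{\it Sizes.} Let $\Lambda=\beta(\|J\|+4a)$. The response matrix solves $\partial_tR=\Omega(t)R$, where
\[
\Omega=\beta J-\mathrm{diag}\,V''(\sigma_i)\le\Lambda .
\]
Hence $\|R(t,u)\|\le e^{\Lambda(t-u)}=O(1)$. The scalar product of $\sigma$ with the drift is at most $\Lambda|\sigma|^2$. For $Y=1+(\sigma,\sigma)$ and $p\ge1$, It\^o's formula and Gronwall's lemma then give
\[
\E[Y(t)^p\,|\,J]\le2^pe^{(2p\Lambda+4p^2)t}.
\]
So $(\sigma,\sigma)=O(1)$, and of course $(B,B)=O(1)$. It follows that the kernels $C_k^N$ and $G_k^N$ are bounded, and that $(Ax,w)=O(1)$ for all the terms in Section \ref{s2}.

\medskip
{\it Variances.} Write $J=(Z+Z^T)/\sqrt{2N}$, where $Z$ has independent standard Gaussian entries. Every overlap that we factorized has the form $W=(\sigma(u),S_n(J)v)$, with $v$ a spin configuration or a value of $B$. By (\ref{var}), (\ref{dS}) and the bounds above,
\[
|\delta W|\le O(1)\big(\|\delta J\|+N^{-1/2}\|\delta\dot B\|_{L^2}\big)\le O(1)\,N^{-1/2}\big(\|\delta Z\|_{HS}+\|\delta\dot B\|_{L^2}\big).
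\]
The Gaussian Poincar\'e inequality states that the variance of a functional of $(Z,B)$ is at most the mean square of its gradient in these norms. Thus $\mathrm{Var}\,W=O(1/N)$. Since $\tr A=O(1)$, the Cauchy-Schwarz inequality gives $\E[W\tr A]=\E W\;\E\tr A+O(N^{-1/2})$.

\medskip
{\it Lipschitz bound.} For $s<t$ we have $\partial_sR(t,s)=-R(t,s)\,\Omega(s)$. Since $V''$ is quadratic,
\[
\big|\partial_s\tr[S_kR(t,s)]\big|\le\|S_kR\|\Big(\beta\|J\|+\frac1N\sum_i|V''(\sigma_i(s))|\Big)=O(1).
\]

\end{document}
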